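# The Price of Bias in Accelerated Finite-Sum Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mini-batch gradient of a finite-sum composition is biased. The bias is usually blamed for the gap between the complexity of compositional optimization and the Katyusha complexity $n+\sqrt{n\kappa}$ of ordinary finite sums. Existing analyses, however, bound bias and variance together. This paper asks what the bias alone costs.

We consider objectives that are convex and $L$-smooth under every reweighting of the $n$ data points. We assume that the variance-reduced gradient from a randomly weighted batch of size $b$ has bias at most $\beta b^{-\nu}$ times the distance to the snapshot, where $0\le\nu\le1$. No decay of the variance is assumed. With a $\mu$-strongly convex regularizer, the query complexity is
$$n+\sqrt{nL/\mu}+n\sqrt{\min\{L,\beta n^{-\nu}\}/\mu}$$
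up to logarithmic factors. The upper bound is dimension-free, and the lower bound holds for all randomized algorithms. In particular, bias of order $L/b$ is free. This gives the Katyusha complexity for polynomial or sufficiently smooth outer functions, which need not be convex or monotone. The general bounds previously available for these problems are $n+\kappa^{2.5}$ and $n+n^{3/4}\sqrt\kappa$.

## 1 Introduction

Variance reduction with Katyusha momentum [1] minimizes an average of $n$ smooth convex functions with condition number $\kappa$ using $O((n+\sqrt{n\kappa})\log\frac1\varepsilon)$ component gradients. Xu and Xu [17] carried this technique over to the finite-sum compositional optimization problem (COP)
$$\min_{x\in\mathbb R^d}\ H(x)=\frac1{n_1}\sum_{i=1}^{n_1}F_i\Big(\frac1{n_2}\sum_{j=1}^{n_2}G_j(x)\Big)+h(x),\tag{1.1}$$
and obtained the complexity $O((n_1+n_2+\kappa^{2.5})\log\frac1\varepsilon)$.

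Their analysis bounds the mean-square error of the gradient estimator by $O(\|x-\tilde x\|^2/b)$, where $b$ is the batch size and $\tilde x$ is the snapshot. Ordinary finite sums obey the same bound, so it does not isolate the effect of composition. We move the expectation inside the norm and ask how the optimal complexity depends on the bias alone.

To isolate the bias, we keep the other hypothesis of Katyusha, that the components are convex. For a sum, this says that every reweighting of the data gives a convex objective. In this form the hypothesis makes sense for a COP. For $w$ in the probability simplex $\mathcal S\subset\mathbb R^n$, let
$$f_w(x)=\sum_{i=1}^n w_iF_i\Big(\sum_{j=1}^n w_jG_j(x)\Big).\tag{1.2}$$
If $n_1=n_2=n$, then $H=f_p+h$ with $p$ uniform. In general, cut $[0,1]$ at the multiples of $1/n_1$ and of $1/n_2$. Each of the $n<n_1+n_2$ intervals determines a pair of components, and $H=f_p+h$ with $p$ the vector of lengths. Two examples follow.

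**Example I: risk-averse learning.** For losses $l_i$, a constant $c>0$, and $\bar l=\sum_jw_jl_j$, the mean-variance objective is $f_w=\bar l+c\sum_iw_i(l_i-\bar l)^2$. Its Hessian is
$$\sum_iw_i\big(1+2c(l_i-\bar l)\big)\nabla^2l_i+2c\,\mathrm{Cov}_{i\sim w}(\nabla l_i).$$
Hence every $f_w$ is convex if the losses are linear, or if they are convex with $2c|l_i-l_j|\le1$. The objective is quadratic in $w$, and the bias has order $1/b$.

**Example II: smooth outer functions.** Let $G_j(x)=e^{l_j(x)}a_ja_j^\top$ with smooth convex $l_j$, and let $F(Y)=\log\det(I+Y)$. The outer function is concave. Yet by the Cauchy–Binet formula, each $f_w$ is a log-sum-exp of convex functions. On a bounded domain the bias has order $1/b$. A penalty $\max\{0,\cdot\}^{3+\alpha}$, $0<\alpha\le1$, on a constraint that averages smooth convex functions gives bias of order $b^{-(1+\alpha)/2}$.

### 1.1 Related Work

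**Approaches for convex finite sums.** The Katyusha complexity is optimal up to logarithms [16]. Catalyst [9] attains it up to logarithms by an inexact accelerated proximal point method, which we also use. Our basic step minimizes a subsampled objective with a linear correction. For sums, this is the step of DANE [13]. Wang and Zhang [15] analyze a related method locally, using matrix concentration. The recursion over batch sizes follows the pattern of recursive preconditioning [14], and one of our parameter schedules resembles the warm start in [3].

**Approaches for finite-sum COPs.** Table 1 lists the known general bounds. When a COP has a convex-concave reformulation, variance-reduced primal-dual methods such as [2] also apply. We assume no such reformulation. Paing and Jacot [10] study gradient oracles whose cost grows with their accuracy. We know of no earlier complexity bound for (1.1) in terms of the bias alone.

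**Table 1.** Strongly convex complexities, without logarithmic factors. The definitions of $\kappa$ differ between rows. In the last row, $\kappa=(L+\beta)/\mu$.

| Method | Convexity assumed for | Complexity |
|---|---|---|
| Accelerated gradient | $f_p$ | $n\sqrt\kappa$ |
| SVRG-type methods [7, 8] | each $F_i\circ G$ | $n+\kappa^3$ |
| C-SAGA [18] | $f_p$ | $n+n^{2/3}\kappa$ |
| SoCK [17] | $f_p$ | $n+\kappa^{2.5}$ |
| CIVR [19], $n_1=1$ | $f_p$ | $n+\sqrt n\,\kappa$ |
| CIVR inside Catalyst [9] | $f_p$ | $n+n^{3/4}\sqrt\kappa$ |
| This paper | every $f_w$ | $n+n^{1-\nu/2}\sqrt\kappa$ |

### 1.2 Our Contributions

- First, we give an algorithm whose complexity depends only on $n,L,\beta,\nu,\mu$ and the accuracy. It applies to any family $\{f_w\}$ satisfying our assumptions, including compositions of any depth.
- Second, we prove a matching lower bound. As $\nu$ goes from $0$ to $1$, the optimal exponent of $n$ moves linearly from that of accelerated gradient descent to that of Katyusha.
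- Third, we verify the bias condition for broad classes. For objectives that are polynomials of fixed degree in $w$, the complexity is $\tilde O(n+\sqrt{nL/\mu})$. No separate Lipschitz constants of the $F_i$ or $G_j$ enter. For outer functions with an $\alpha$-Hölder third derivative, the complexity is $\tilde O(n+n^{(3-\alpha)/4}\sqrt\kappa)$.

### 1.3 Notation and organization

We write $\|v\|_P^2=\langle v,Pv\rangle$ and $\Lambda=\ln(en)$. The letter $C$ denotes universal constants. A *query* returns the value and first derivative of one $F_i$ or $G_j$ at one point. Thus $\nabla f_w(x)$ takes at most $3|\operatorname{supp}w|$ queries, and we call $|\operatorname{supp}w|$ its *cost*.

For a function $\psi$ on $\mathcal S$, let $\partial_j\psi(w)$ and $\partial_j^2\psi(w)$ be the first two derivatives of $t\mapsto\psi(w+t(e_j-w))$ at $t=0$. Set
$$\mathcal L\psi(w)=\sum_jw_j\,\partial_j^2\psi(w).$$
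The symbol $\nabla$ never refers to $w$.

**Definition 1 (weighted batch).** A *batch of size $b$ from $w$* is $W=\sum_{k=1}^b\pi_ke_{j_k}$. Here $j_1,\dots,j_b$ are independent draws from $w$, and $\pi$ is an independent uniform point of the probability simplex in $\mathbb R^b$. We write $U_b\psi(w)=\mathbb E\psi(W)$.

The weights $\pi$ are those of the Bayesian bootstrap [12]. Since $\mathbb E\sum_k\pi_k^2=2/(b+1)$, any vectors $a_j$ with $w$-mean $\bar a$ satisfy
$$\mathbb E\Big\|\sum_j(W_j-w_j)a_j\Big\|^2=\frac2{b+1}\sum_jw_j\|a_j-\bar a\|^2.\tag{1.3}$$

Section 2 states the assumptions and the algorithm, and Section 3 contains three lemmas. Sections 4–6 prove the upper bounds, Section 7 proves the lower bound, and Section 8 concludes.

## 2 The algorithm, main complexity result, and a proof sketch

**Assumption 2.1.** The function $h$ is proper, closed and convex. The closure of $\operatorname{dom}h$ lies in an open convex set $\Omega$. For every $w\in\mathcal S$, the function $f_w$ is convex and $L$-smooth on $\Omega$, and $\nabla f_w(x)$ is continuous in $(w,x)$.

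**Assumption 2.2.** There are $\beta\ge0$ and $\nu\in[0,1]$ with the following property. For all $w\in\mathcal S$, $b\ge1$ and $x,\tilde x\in\Omega$, a batch $W$ of size $b$ from $w$ satisfies
$$\big\|\mathbb E[\nabla f_W(x)-\nabla f_W(\tilde x)+\nabla f_w(\tilde x)]-\nabla f_w(x)\big\|\le\beta b^{-\nu}\|x-\tilde x\|.$$

Ordinary sums have $\beta=0$. Appendix A proves the following sufficient conditions.

**Proposition 2.1.** *Under Assumption 2.1, Assumption 2.2 holds in each of the following cases.*

*(i) The function $f_w$ is a polynomial of degree at most $q$ in $w$. Then $\nu=1$ and $\beta=4q^4L$.*

*(ii) In (1.2), each $G_j$ is $C^2$, $B_G$-Lipschitz and $L_G$-smooth on $\Omega$, and $\|G_j-G_{j'}\|\le V$ there. On the convex hull of the values of the $G_j$, the $k$-th derivative of each $F_i$ is bounded by $D_k$ for $k=1,2,3$, and the third is $\alpha$-Hölder with constant $D_{3+\alpha}$, where $0<\alpha\le1$. Then $\nu=(1+\alpha)/2$ and*
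$$\beta=O\big(B_G^2(D_2+VD_3+V^{1+\alpha}D_{3+\alpha})+L_G(D_1+VD_2+V^2D_3)\big).$$

*(iii) The Hessian $\nabla^2f_w(x)$ is $C^2$ in $w$, and $\|\partial_j^2\nabla^2f_w(x)\|\le\beta$. Then $\nu=1$.*

By the chain rule, case (iii) covers compositions of any fixed depth whose components have bounded pairwise differences and bounded continuous derivatives of orders one to four.

For $1\le b\le n$, the algorithm uses the parameters
$$\delta_b=\frac Lb+\frac\beta{b^\nu},\qquad\lambda_b=C_0\Lambda^3\delta_b,\qquad\rho=C_0'\Lambda^9,\qquad J=\lceil\log_2(40\sqrt n)\rceil,$$
where $C_0,C_0'$ are large universal constants. Given $b$, define
$$\sigma_0=L,\qquad\sigma_k=\sigma_{k-1}^{4/5}\lambda_b^{1/5},$$
and let $K_b$ be the least $k$ with $\sigma_k\le2\lambda_b$. Each procedure below takes weights $w$, a regularizer $h$ and a starting point $x$.

> **Algorithm 1: recursive subsampling**
>
> $\mathsf{Step}$. Project $x$ onto the closure of $\operatorname{dom}h$. Take one proximal gradient step for $f_w+h$ with step size $1/L$.
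>
> $\mathsf{Sample}_b$. Draw a batch $W$ of size $b$ from $w$, and put $\hat h=h+\langle\nabla f_w(x)-\nabla f_W(x),\cdot\rangle$. Starting at $x$, apply $\mathsf{Solve}_b(W,\hat h,\cdot)$ $J$ times in succession.
>
> $\mathsf{Refine}_{b,k}$. If $k=0$, run $\mathsf{Step}$. Otherwise put $h'=h+\frac{\sigma_k}2\|\cdot-x\|^2$. Starting at $x$, apply $\mathsf{Refine}_{b,k-1}$, then $\mathsf{Sample}_b$, then $\mathsf{Refine}_{b,k-1}$, all with $(w,h')$.
>
> $\mathsf{Accel}(\mathcal A,\lambda',\lambda)$. Put $\tau=4\lambda'$, $T=\lceil4\sqrt{\lambda'/\lambda}\rceil$ and $x_0=v_0=x$. For $t=0,\dots,T-1$:
> 1. set $\alpha_t=2/(t+2)$ and $y_t=(1-\alpha_t)x_t+\alpha_tv_t$;
> 2. obtain $x_{t+1}$ by applying $\mathcal A(w,h+\frac\tau2\|\cdot-y_t\|^2,\cdot)$ $\lceil\log_2(8T)\rceil$ times, starting at $y_t$;
> 3. set $v_{t+1}=v_t+(x_{t+1}-y_t)/\alpha_t$.
>
> Return $x_T$.
>
> $\mathsf{Solve}_b$. If $b=1$, run $\mathsf{Step}$. Otherwise put $b'=\lceil b/\rho\rceil$ and run $\mathsf{Accel}(\mathsf{Refine}_{b',K_{b'}},2\lambda_{b'},\lambda_b/4)$.

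Every regularizer that occurs is $h$ plus a linear function and a multiple of $\|\cdot\|^2$. Its proximal map therefore reduces to that of $h$.

**Theorem 2.2 (informal version).** *Let $h$ be $\mu$-strongly convex, and put*
$$L_n=\min\{L,\ L/n+\beta n^{-\nu}\}.$$
*Under Assumptions 2.1 and 2.2, expected error $\varepsilon$ can be reached with $\tilde O\big((n+n\sqrt{L_n/\mu})\log\frac1\varepsilon\big)$ queries. For small $\varepsilon$, this is optimal up to logarithmic factors.*

**A proof sketch.** *First*, a small bias means that $f_w$ is close to a family on which $\mathcal L$ is bounded. *Second*, for such a family, positivity of all Hessians limits how fast they can change with $w$. Large sampling noise can then occur only in directions of large curvature. *Third*, we pass from Hessians to gradient differences through a potential that averages the objective along two segments. We follow its conjugate as the batch shrinks from infinite size to size $b$. This shows that one sampling step turns a small objective gap into a much smaller distance to the solution. *Finally*, $\mathsf{Refine}$ converts distance back into an objective gap. Since $\mathsf{Accel}$ makes about $\sqrt\rho$ calls on batches that are $\rho$ times smaller, the costs form a geometric series.

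## 3 Preparatory lemmas

The operators $U_m$ are the genuine Bernstein–Durrmeyer operators. The identities in the first lemma, and the averaging in (4.2) below, come from their theory [5, 11]. We give a proof because we also need a one-sided version.

**Lemma 3.1.** *Let $m\ge2$.*

*(a) If $\psi$ is continuous on $\mathcal S$, then $U_m\psi$ is a polynomial and $\mathcal LU_m\psi=m(m-1)(U_{m-1}\psi-U_m\psi)$.*

*(b) Let $\psi$ have a Lipschitz derivative. Suppose there are quadratic forms $Q_w$, continuous in $w$, such that*
$$\psi(w+\theta)\le\psi(w)+D\psi(w)[\theta]+\tfrac12Q_w(\theta)+o(\|\theta\|^2)$$
*for $w,w+\theta\in\mathcal S$. With $q(w)=\sum_jw_jQ_w(e_j-w)$, we have*
$$m(m-1)(U_{m-1}\psi-U_m\psi)\le U_mq.$$

*(c) If $\psi$ is $C^2$, possibly vector-valued, then for all $k\ge1$,*
$$U_k\psi-\psi=\sum_{m>k}\frac{U_m\mathcal L\psi}{m(m-1)},\qquad\|U_k\psi-\psi\|_\infty\le\frac{\|\mathcal L\psi\|_\infty}k.\tag{3.1}$$

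*Proof.* In a batch of size $m$, replace one index $j_l$ by another index $j_k$. The merged weights are Dirichlet$(2,1,\dots,1)$, with density $(m-1)\pi_1$ relative to the uniform law. The remaining indices are exchangeable, so we may average this density over the $m-1$ coordinates, which gives $1$. Thus *merging two indices produces a batch of size $m-1$*.

For (a), write $U_m\psi(w)=\sum w_{j_1}\cdots w_{j_m}K(j_1,\dots,j_m)$, with the symmetric kernel $K=\mathbb E[\psi(W)\mid j_1,\dots,j_m]$. Differentiation gives
$$\mathcal LU_m\psi=m(m-1)\,\mathbb E[K(j_1,j_1,j_3,\dots)-K(j_1,j_2,j_3,\dots)].$$
The merging fact finishes (a).

For (b), fix $k<l$. The ratio $t=\pi_k/(\pi_k+\pi_l)$ is uniform on $[0,1]$. It is independent of the indices, of $\pi_k+\pi_l$ and of the other weights. Condition on those, and write $\psi(W)=u(t)$. Integration by parts gives
$$u(0)+u(1)-2\int_0^1u(t)\,dt=\int_0^1t(1-t)u''(t)\,dt.\tag{3.2}$$
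Almost everywhere, $u''(t)\le(\pi_k+\pi_l)^2Q_W(e_{j_k}-e_{j_l})$. By the merging fact,
$$2(U_{m-1}\psi-U_m\psi)\le\mathbb E\,\pi_k\pi_lQ_W(e_{j_k}-e_{j_l}).$$
Sum over pairs and use $\sum_{k<l}\pi_k\pi_lQ_W(e_{j_k}-e_{j_l})=q(W)$.

For (c), apply (b) to each coordinate of $\pm\psi$ and sum over $m>k$. By (1.3), $U_m\psi\to\psi$. ∎

The next lemma is a matrix relative of Glaeser's inequality [4], which bounds the derivative of a nonnegative function by a multiple of its square root. Here only the averaged second derivative $\mathcal L$ is controlled. For $u=(u_1,\dots,u_n)$ with $u_j\in\mathbb R^d$, put $[u]_P^2=\sum_jw_j\|u_j\|_P^2$.

**Lemma 3.2.** *Let $M_w$ be a symmetric matrix polynomial with $0\preceq M_w\preceq\ell I$ and $\|\mathcal LM_w\|\le\ell$ on $\mathcal S$. Fix $w,u,v$ and put $B=\sum_jw_j\langle u_j,\partial_jM_wv\rangle$. Then $|B|\le C\ell[u]_I\|v\|$. Moreover, if $0<\lambda\le\ell$ and $\gamma\ge\lambda$, then*
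$$|B|\le C\sqrt{\frac{\ell\ln(e\ell/\lambda)}\gamma}\;[u]_{M_w+\gamma I}\,\|v\|_{M_w+\gamma I}.\tag{3.3}$$

*Proof.* Since $\sum_jw_j\partial_jM_w=0$, centering $u$ leaves $B$ unchanged. It does not increase any $[u]_P$. So assume $\sum_jw_ju_j=0$, and put $s=[u]_I$. For a batch of size $m$, let $Z_m=\sum_ku_{j_k}$. Then $\mathbb E\|Z_m\|^2=ms^2$.

Let $R$ be any continuous matrix function on $\mathcal S$. Differentiating the kernel representation of $U_mR$ once and twice gives
$$\sum_jw_j\langle u_j,\partial_j(U_mR)v\rangle=\mathbb E\langle Z_m,R_Wv\rangle,\tag{3.4}$$
$$\mathbb E\langle Z_m,R_WZ_m\rangle=m\sum_jw_j\langle u_j,(U_mR)u_j\rangle+\mathcal Q(U_mR),\tag{3.5}$$
where
$$\mathcal Q(P)=\sum_jw_j\langle u_j,\partial_jP\,u_j\rangle+\sum_{j,l}w_jw_l\langle u_j,D^2P[e_j-w,e_l-w]u_l\rangle.$$
The double sum accounts for the off-diagonal terms of $\langle Z_m,R_WZ_m\rangle$, and the other two sums for the diagonal ones. The linear functional $\mathcal Q$ does not depend on $m$. By (3.5), $|\mathcal Q(U_mR)|\le2m\|R\|_\infty s^2$.

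Fix $k\ge1$ and put $P_k=M_w+(\ell/k)I$. By (3.1), $U_kM(w)\preceq P_k$ and
$$U_kM=U_1M-\sum_{m=2}^k\frac{U_m\mathcal LM}{m(m-1)}.$$
Hence $|\mathcal Q(U_kM)|\le2\ell s^2(2+\ln k)$, and (3.5) yields
$$\mathbb E\langle Z_k,M_WZ_k\rangle\le k(5+2\ln k)[u]_{P_k}^2.$$
Since $M_W\succeq0$, Cauchy–Schwarz in (3.4) gives
$$\Big|\sum_jw_j\langle u_j,\partial_j(U_kM)v\rangle\Big|\le\sqrt{k(5+2\ln k)}\,[u]_{P_k}\|v\|_{P_k}.$$

The operator $U_m$ does not raise the degree of a polynomial, because each term of a degree-$r$ monomial in $W$ involves at most $r$ indices. The series (3.1) for $M$ thus converges in a finite-dimensional space and can be differentiated termwise. Using (3.4) with $R=\mathcal LM$, we get
$$\Big|\sum_jw_j\langle u_j,\partial_j(U_kM-M)v\rangle\Big|\le\sum_{m>k}\frac{\sqrt m\,\ell s\|v\|}{m(m-1)}\le\frac{4\ell s\|v\|}{\sqrt k}\le4\sqrt k\,[u]_{P_k}\|v\|_{P_k}.$$
Therefore $|B|\le C\sqrt{k\ln(ek)}\,[u]_{P_k}\|v\|_{P_k}$. The choice $k=1$ gives the first claim, which implies (3.3) for $\gamma>\ell$. For $\gamma\le\ell$, take $k=\lceil\ell/\gamma\rceil$. ∎

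The third lemma controls the sampling error at all test points simultaneously, including points that depend on the batch.

**Lemma 3.3.** *There is a universal $C_1\ge1$ with the following property. Let $X$ be a compact convex set containing $0$ and $x$. Let $g_w(z)$ be a polynomial in $w$ whose coefficients are $C^\infty$ near $X$. Assume that $g_w(0)=0$, $\nabla g_w(0)=0$, and*
$$0\preceq\nabla^2g_w\preceq\ell I,\qquad\|\mathcal L\nabla^2g_w\|\le\ell\qquad\text{on }X.$$
*Let $\lambda>0$, and suppose that $\kappa=\ell/\lambda$ satisfies $4\le\kappa\le b\le n$. Fix $p\in\mathcal S$ and define*
$$E_w(z)=g_w(z)+\tfrac\lambda2\|z\|^2,\qquad\xi_w=\nabla g_w(x)-\nabla g_p(x).$$
*If $1\le A\le\sqrt{b/(C_1\kappa\Lambda^3)}$, then a batch $W$ of size $b$ from $p$ satisfies*
$$\mathbb E\max_{z\in X}\{A\langle\xi_W,z\rangle-3E_W(z)\}\le6E_p(x).\tag{3.6}$$

*Proof.* **Step 1: the potential.** Let $\omega$ be the probability measure on $[1/\kappa,1-1/\kappa]$ with density proportional to $1/(t(1-t))$. Its normalizing constant is at most $2\Lambda$. Define
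$$\phi_w(z)=E_w(z)+\sum_{y\in\{0,x\}}\int g_w(y+t(z-y))\,\omega(dt).$$
The function $g_w$ is convex and nonnegative on $X$. Hence
$$E_w(z)\le\phi_w(z)\le3E_w(z)+g_w(x).\tag{3.7}$$

**Step 2: derivatives in the weights.** Fix $w$ and $z\in X$. Put $P=\nabla^2\phi_w(z)$ and $\mathcal E=E_w(z)+E_w(x)$. We claim that every point $r\in[0,z]\cup[x,z]$ satisfies
$$\sum_jw_j\|\partial_j\nabla g_w(r)\|_{P^{-1}}^2\le C\kappa\Lambda^3\mathcal E.\tag{3.8}$$

For $y\in\{0,x\}$, let $v=z-y$, $M_t=\nabla^2g_w(y+tv)$ and $N_t=t^2M_t+\lambda I$. Then $P\succeq\int N_t\,\omega(dt)$ and $\lambda\|v\|^2\le4\mathcal E$. Inequality (3.3) with $\gamma=\lambda/t^2$ gives
$$\Big|\sum_jw_j\langle u_j,\partial_jM_tv\rangle\Big|\le C\sqrt{\kappa\Lambda}\;t^{-1}[u]_{N_t}\|v\|_{N_t}.\tag{3.9}$$
With integrals over $[1/\kappa,1-1/\kappa]$, we have
$$\int\frac{[u]_{N_t}^2}{t(1-t)}\,dt\le2\Lambda[u]_P^2,\qquad\int\frac{1-t}t\|v\|_{N_t}^2\,dt\le g_w(y)+g_w(z)+\Lambda\lambda\|v\|^2.$$
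The second bound uses (3.2) for the nonnegative convex function $t\mapsto g_w(y+tv)$. By Cauchy–Schwarz, the left side of (3.9) integrates over this interval to at most $C\sqrt{\kappa\Lambda^3\mathcal E}\,[u]_P$. By the first claim of Lemma 3.2, the two end intervals contribute at most $C\lambda[u]_I\|v\|\le C\sqrt{\mathcal E}\,[u]_P$.

Since $\partial_j\nabla g_w(0)=0$, integration along the broken line from $0$ through $z$ to $x$ gives
$$\Big|\sum_jw_j\langle u_j,\partial_j\nabla g_w(r)\rangle\Big|\le C\sqrt{\kappa\Lambda^3\mathcal E}\,[u]_P.$$
The choice $u_j=P^{-1}\partial_j\nabla g_w(r)$ proves (3.8).

**Step 3: the conjugate.** For $a\in[A,2A]$, put
$$\Gamma(w,z)=a\langle\xi_w,z\rangle-\phi_w(z),\qquad\psi_a(w)=\max_{z\in X}\Gamma(w,z).$$
By strong concavity, the maximizer $z=z_w$ is Lipschitz in $w$. By Danskin's theorem, $\psi_a$ has a Lipschitz derivative.

Expand $\Gamma(w+\theta,z_{w+\theta})$ to second order around $(w,z_w)$. The term $\langle\nabla\Gamma,z_{w+\theta}-z_w\rangle$ is nonpositive by optimality. Maximizing the quadratic terms over the displacement in $z$ shows that Lemma 3.1(b) applies with
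$$Q_w(\theta)=D_w^2\Gamma[\theta,\theta]+\|D_w\nabla\Gamma[\theta]\|_{P^{-1}}^2.$$
Thus $q(w)=\mathcal L\Gamma+\sum_jw_j\|\partial_j\nabla\Gamma\|_{P^{-1}}^2$, where $z$ is held fixed in the derivatives.

The bound on $\mathcal L\nabla^2g_w$ gives $|\mathcal L\Gamma|\le CA\kappa\mathcal E$. The vector $\partial_j\nabla\Gamma$ is a combination of the vectors in (3.8), with total absolute weight at most $a+3$. For large enough $C_1$, it follows that
$$q(w)\le CA^2\kappa\Lambda^3\mathcal E\le\frac b2\mathcal E\le\frac{Ab}a\mathcal E.$$
The inequality $\Gamma(w,z_w)\ge\Gamma(w,0)$ and (3.7) give $E_w(z_w)\le a\langle\xi_w,z_w\rangle+E_w(x)$. Therefore
$$q(w)\le Ab\langle\xi_w,z_w\rangle+2bE_w(x).\tag{3.10}$$

**Step 4: shrinking the batch.** We absorb the first term of (3.10) by letting $a$ vary with the batch size, much as the exponent varies in proofs of hypercontractivity [6]. For $m\ge b$, put $a_m=A(2-b/m)$. Then $a_m-a_{m-1}=Ab/(m(m-1))$. With $z_w$ the maximizer for $a_{m-1}$,
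$$\psi_{a_{m-1}}(w)+(a_m-a_{m-1})\langle\xi_w,z_w\rangle\le\psi_{a_m}(w).$$
For a batch of size $m\ge b$ from $p$, (3.1) gives $\mathbb EE_W(x)\le E_p(x)+\frac\ell{2m}\|x\|^2\le2E_p(x)$. Lemma 3.1(b) and (3.10) now yield, for $m>b$,
$$U_{m-1}\psi_{a_{m-1}}(p)\le U_m\psi_{a_m}(p)+\frac{4b}{m(m-1)}E_p(x).$$
As $m\to\infty$, the first term on the right tends to $\psi_{2A}(p)$, which is nonpositive because $\xi_p=0$. Summing gives $U_b\psi_A(p)\le4E_p(x)$. Together with (3.7), this proves (3.6). ∎

## 4 Convergence results of the sampling step

We first analyze the exact solution of the subsampled problem.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Let $1\le b\le n$, and let $h$ be $\lambda$-strongly convex with $\lambda_b\le\lambda\le L$. Fix $p\in\mathcal S$, let $x^*$ minimize $H=f_p+h$, and let $x\in\operatorname{dom}h$. For a batch $W$ of size $b$ from $p$, put*
$$\hat x=\arg\min_z\ f_W(z)+\langle\nabla f_p(x)-\nabla f_W(x),z\rangle+h(z).$$
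*Then*
$$\lambda\,\mathbb E\|\hat x-x^*\|^2\le\tfrac18\sqrt{\lambda_b/\lambda}\,\big(H(x)-H(x^*)\big).\tag{4.1}$$

*Proof.* Translate so that $x^*=0$. Put $g_w(z)=f_w(z)-f_w(0)-\langle\nabla f_w(0),z\rangle$, and define $E_w$ and $\xi_w$ as in Lemma 3.3. We smooth in $w$ by setting
$$\tilde g=\sum_{m=b+1}^{2b}\frac{2b}{m(m-1)}U_mg.\tag{4.2}$$
The coefficients sum to one, so each $\tilde g_w$ is convex and $L$-smooth. By Assumption 2.2, $\tilde g_w-g_w$ has a $\delta_b$-Lipschitz gradient. By Lemma 3.1(a), $\mathcal L\tilde g=2b(U_bg-U_{2b}g)$, which has a $4\beta b^{1-\nu}$-Lipschitz gradient.

Take $\ell=4b\delta_b$, $C_0=4\cdot300^2C_1$ and $A=300\sqrt{\lambda/\lambda_b}$. The numerical conditions of Lemma 3.3 then hold, and so do $\delta_b\le\lambda$ and $A\delta_b\le\lambda/2$.

Let $X\subset\Omega$ be compact and convex, with $0,x\in X$. Convolve $\tilde g_w$ in $z$ with a smooth probability density of small support, and subtract the tangent at $0$. The result satisfies the hypotheses of Lemma 3.3. As the support shrinks, values and gradients converge uniformly on $\mathcal S\times X$. Hence (3.6) holds for the quantities $\tilde E,\tilde\xi$ built from $\tilde g$.

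We have $\tilde E_w\le2E_w$ and
$$A|\langle\tilde\xi_W-\xi_W,z\rangle|\le2A\delta_b\|x\|\|z\|\le E_p(x)+E_W(z).$$
Insert these bounds in (3.6) and let $X$ increase to $\Omega$. By monotone convergence,
$$\mathbb E\sup_{z\in\Omega}\{A\langle\xi_W,z\rangle-7E_W(z)\}\le13E_p(x).\tag{4.3}$$

Optimality of $0$ gives $\langle\nabla f_p(0),z\rangle+h(z)\ge h(0)+\frac\lambda2\|z\|^2$. In particular, $E_p(x)\le H(x)-H(0)$. Up to a constant, the function minimized by $\hat x$ is
$$g_W(z)-\langle\xi_W,z\rangle+\langle\nabla f_p(0),z\rangle+h(z).$$
Comparing its values at $\hat x$ and $0$ gives $E_W(\hat x)\le\langle\xi_W,\hat x\rangle$. Thus (4.3) implies $(A-7)\,\mathbb EE_W(\hat x)\le13E_p(x)$. Since $\lambda\|\hat x\|^2\le2E_W(\hat x)$ and $26/(A-7)\le\frac18\sqrt{\lambda_b/\lambda}$, we obtain (4.1). ∎

## 5 Convergence results of the recursive method

Assumptions 2.1 and 2.2 are in force in this section and the next.

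**Definition 2.** A procedure is a *$\lambda$-solver of size $N$* if it has the following property. For every $w$ with $|\operatorname{supp}w|\le N$, every $h$ as in Assumption 2.1, and every $x\in\mathbb R^d$, it returns $x^+\in\operatorname{dom}h$ such that
$$\mathbb EH(x^+)-H(x^*)\le\lambda\|x-x^*\|^2$$
for each minimizer $x^*$ of $H=f_w+h$.

By the standard proximal gradient inequality, $\mathsf{Step}$ is an $L$-solver of size $N$ and cost $N$. If $h$ is $\tau$-strongly convex, each call of a $\tau/4$-solver halves the expected squared distance. So $k\ge1$ successive calls give
$$\mathbb E\|x_k-x^*\|^2\le2^{-k}\|x-x^*\|^2,\qquad\mathbb EH(x_k)-H(x^*)\le\tau2^{-k-1}\|x-x^*\|^2.\tag{5.1}$$

The next lemma is a version of Catalyst [9].

**Lemma 5.1.** *Let $\mathcal A$ be a $\lambda'$-solver and let $\lambda\le\lambda'$. Then $\mathsf{Accel}(\mathcal A,\lambda',\lambda)$ is a $\lambda$-solver of the same size. It calls $\mathcal A$ at most $C\sqrt{\lambda'/\lambda}\,\ln(e\lambda'/\lambda)$ times.*

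*Proof.* Put $\zeta=1/(2T)$. In iteration $t$, let $x'$ be the exact solution of the subproblem, and let $e_t$ be the subproblem gap of $x_{t+1}$. Then $\frac\tau2\|x_{t+1}-x'\|^2\le e_t$. By (5.1), the conditional mean of $e_t$ is at most $\frac{\zeta\tau}8\|x'-y_t\|^2$.

Strong convexity gives, for every $u$,
$$H(x_{t+1})+\tfrac\tau2\|x_{t+1}-y_t\|^2\le H(u)+\tfrac\tau2\|u-y_t\|^2-\tfrac\tau2\|u-x'\|^2+e_t.$$
Young's inequality gives
$$\tfrac\tau2\|u-x'\|^2\ge(1-\zeta)\tfrac\tau2\|u-x_{t+1}\|^2-(\zeta^{-1}-1)e_t,\qquad\tfrac\tau2\|x_{t+1}-y_t\|^2\ge\tfrac\tau4\|x'-y_t\|^2-e_t.$$
Hence
$$H(x_{t+1})+(1-\zeta)\tfrac\tau2\|u-x_{t+1}\|^2\le H(u)+\tfrac\tau2\|u-y_t\|^2+\Big[\frac{2e_t}\zeta-\frac\tau4\|x'-y_t\|^2\Big],$$
and the bracket has nonpositive mean.

Take $u=(1-\alpha_t)x_t+\alpha_tx^*$. Then $u-y_t=\alpha_t(x^*-v_t)$ and $u-x_{t+1}=\alpha_t(x^*-v_{t+1})$. Define
$$\Pi_t=\mathbb E\Big[\tfrac{t(t+2)}4\big(H(x_t)-H(x^*)\big)+\tfrac\tau2\|v_t-x^*\|^2\Big],$$
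with the first term absent for $t=0$. Convexity of $H$ and division by $\alpha_t^2$ give $(1-\zeta)\Pi_{t+1}\le\Pi_t$. Thus $\Pi_T\le2\Pi_0$, and the expected final gap is at most $4\tau T^{-2}\|x-x^*\|^2\le\lambda\|x-x^*\|^2$. ∎

**Lemma 5.2.** *Suppose that $\mathsf{Solve}_b$ is a $\lambda_b/4$-solver of size $b$ and cost $V_b$. Then $\mathsf{Refine}_{b,K_b}$ is a $2\lambda_b$-solver of every size $N$, with cost at most $C\Lambda^{3.2}(N+\Lambda V_b)$.*

*Proof.* First consider $\mathsf{Sample}_b$ in the setting of Theorem 4.1, and let $D=H(x)-H(x^*)$. By (4.1) and strong convexity, $\lambda\mathbb E\|x-\hat x\|^2\le5D$. By (5.1), the output $x^+$ satisfies $\lambda\mathbb E\|x^+-\hat x\|^2\le5\cdot2^{-J}D$. Since $\lambda_b/\lambda\ge1/n$, this is at most $\frac18\sqrt{\lambda_b/\lambda}\,D$. Therefore
$$\lambda\,\mathbb E\|x^+-x^*\|^2\le\tfrac12\sqrt{\lambda_b/\lambda}\,D.\tag{5.2}$$

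We now show by induction on $k\le K_b$ that $\mathsf{Refine}_{b,k}$ is a $\sigma_k$-solver. This holds for $k=0$. For $k\ge1$, we have $\lambda_b\le\sigma_k\le L$. Let $x'$ minimize $H'=f_w+h'$, and put $r=\|x-x'\|$. The inequality $H'(x')\le H'(x^*)$ shows that $r\le\|x-x^*\|$.

Let $y_1,y_2,y_3$ be the outputs of the three calls. The induction hypothesis, (5.2), and the hypothesis again give
$$\begin{aligned}
\mathbb EH'(y_1)-H'(x')&\le\sigma_{k-1}r^2,\\
\mathbb E\|y_2-x'\|^2&\le\tfrac12\lambda_b^{1/2}\sigma_k^{-3/2}\sigma_{k-1}r^2,\\
\mathbb EH'(y_3)-H'(x')&\le\tfrac12\lambda_b^{1/2}\sigma_k^{-3/2}\sigma_{k-1}^2r^2=\tfrac12\sigma_kr^2.
\end{aligned}$$
Since $H\le H'$ and $H'(x')\le H(x^*)+\frac{\sigma_k}2\|x-x^*\|^2$, the induction is complete.

Finally, $\log_2(\sigma_k/\lambda_b)=(4/5)^k\log_2(L/\lambda_b)$ and $L/\lambda_b\le n$. As $\ln2/\ln(5/4)<3.2$, we get $2^{K_b}\le C\Lambda^{3.2}$. There are $2^{K_b}$ direct calls of $\mathsf{Step}$ and fewer calls of $\mathsf{Sample}_b$. Each of the latter costs at most $2N+JV_b$. ∎

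**Theorem 5.3.** *For every $\lambda>0$, there is a $\lambda$-solver of size $n$ with cost*
$$O\Big(\big(n+n\sqrt{L_n/\lambda}\big)\,\Lambda^{11}\ln(e+L/\lambda)\Big).$$

*Proof.* We have $\lambda_1/4\ge L$, so $\mathsf{Solve}_1$ is a $\lambda_1/4$-solver with $V_1=1$. Let $2\le b\le n$ and $b'=\lceil b/\rho\rceil$. The sequence $\delta_b$ is decreasing and $b\delta_b$ is nondecreasing. Hence $\lambda_b\le\lambda_{b'}\le\rho\lambda_b$. By induction and Lemmas 5.1 and 5.2, $\mathsf{Solve}_b$ is a $\lambda_b/4$-solver of size $b$, with
$$V_b\le C\sqrt\rho\,\ln\rho\;\Lambda^{3.2}(b+\Lambda V_{b'})\le\frac\rho4(b+V_{b'}).$$
The last inequality holds because $\rho=C_0'\Lambda^9$ with $C_0'$ large. If $b\le\rho$, then $V_{b'}=1$. Otherwise $b'\le2b/\rho$. In both cases, induction gives $V_b\le\rho b$.

Let $\lambda'=\min\{L,\lambda_n/4\}=O(\Lambda^3L_n)$. One of $\mathsf{Step}$ and $\mathsf{Solve}_n$ is a $\lambda'$-solver of size $n$ and cost $O(n\Lambda^9)$. If $\lambda\ge\lambda'$, use it directly. Otherwise apply Lemma 5.1. ∎

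**Corollary 5.4 (strongly convex complexity).** *Let $h$ be $\mu$-strongly convex, $x_0\in\operatorname{dom}h$ and $0<\varepsilon\le\frac12$. A point $\bar x$ with $\mathbb EH(\bar x)-H(x^*)\le\varepsilon\,(H(x_0)-H(x^*))$ can be found with*
$$O\Big(\Big(n+\sqrt{\frac{nL}\mu}+n\sqrt{\frac{\min\{L,\beta n^{-\nu}\}}\mu}\Big)\,\Lambda^{11}\ln\Big(e+\frac L\mu\Big)\ln\frac1\varepsilon\Big)$$
*queries.*

*Proof.* Each call of a $\mu/4$-solver halves the expected gap. ∎

## 6 Treating non-strongly convex problems

Definition 2 does not require strong convexity, so no separate reduction is needed.

**Corollary 6.1.** *Suppose that $H$ has a minimizer within distance $R$ of $x_0$. A point with expected gap at most $\varepsilon$ can be found with*
$$O\Big(\big(n+nR\sqrt{L_n/\varepsilon}\big)\,\Lambda^{11}\ln(e+LR^2/\varepsilon)\Big)$$
*queries.*

*Proof.* Apply Theorem 5.3 with $\lambda=\varepsilon/R^2$. ∎

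For $\nu=1$, this is $\tilde O(n+\sqrt{n/\varepsilon})$. The corresponding bound in [17] is $\tilde O(n+\varepsilon^{-2.5})$.

## 7 Lower complexity bounds

The first two terms in Corollary 5.4 are necessary already for ordinary sums, where $\beta=0$. For the first, let one randomly chosen component be a linear function with a random sign, and let all others vanish. For the second, Woodworth and Srebro [16, Theorem 8] consider $n\ge2$ components that are $L$-smooth and $\mu$-strongly convex on a convex domain. If $L/\mu>161n$ and $1/\varepsilon>60\sqrt{L/(n\mu)}$, they show that every randomized algorithm needs
$$\Omega\Big(n+\sqrt{nL/\mu}\,\log\big(\varepsilon^{-1}\sqrt{n\mu/L}\big)\Big)$$
queries to reduce the expected gap by the factor $\varepsilon$.

We now prove that the third term is necessary. The algorithm may query $F$ and the $G_j$ at arbitrary points.

**Theorem 7.1.** *There is a universal $c>0$ with the following property. Let $n\ge2$, $L_*=\min\{L,\beta n^{-\nu}\}$, $0<\mu\le cL_*$ and $0<\varepsilon\le(\mu/L_*)^2$. Consider the instances of (1.1), in all dimensions, with $n_1=1$, $n_2=n$ and $h=\frac\mu2\|\cdot\|^2$ that satisfy Assumptions 2.1 and 2.2 on $\mathbb R^d$. Suppose that a randomized algorithm makes at most $N$ queries and guarantees*
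$$\mathbb EH(\bar x)-H(x^*)\le\varepsilon\,(H(0)-H(x^*))$$
*on every such instance. Then $N\ge c\,n\sqrt{L_*/\mu}\,\ln(1/\varepsilon)$.*

*Proof.* We start from a randomly rotated chain with flat zones, as in [16]. Each link is then hidden behind a key that is spread over all $n$ inner maps.

**The instance.** Put $a=c_0L_*$ with a small universal $c_0\le1$. Put
$$T=\Big\lfloor\tfrac18\sqrt{a/\mu}\,\ln(1/\varepsilon)\Big\rfloor,\qquad R=\sqrt T.$$
For small $c$, we have $T\ge1$. Let $u_1,\dots,u_T$ be uniformly random orthonormal vectors in $\mathbb R^d$. In this proof, write $x_i=\langle u_i,x\rangle$ and $x_0=1$.

Fix a smooth function $\varsigma:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For a small $\eta>0$, define
$$\varphi_i(x)=\tfrac12\,\varsigma\Big(\frac{\|x\|}{2R}\Big)\big(|x_{i-1}-x_i|-4\eta\big)_+^2,\qquad s_i(x)=\varsigma\Big(\frac{\|x\|}{4R}\Big)\Big(1-\varsigma\Big(\frac{x_{i-1}}\eta\Big)\varsigma\Big(\frac{x_i}\eta\Big)\Big).$$
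Note that $s_i=1$ wherever $\varphi_i\ne0$.

Draw $k_{ij}$ independently and uniformly from $\{1,\dots,Q\}$. Let $c_{ij}\in\mathbb R^{nQ}$ be the basis vector indexed by $(j,k_{ij})$, and call $\bar c_i=\frac1n\sum_jc_{ij}$ the $i$-th *key*. With $\vartheta(t)=(1-16t)_+^3$ and a universal constant $C_2$ specified below, set
$$G_j(x)=[x;\,s_1(x)c_{1j};\,\dots;\,s_T(x)c_{Tj}],$$
$$F(x,y_1,\dots,y_T)=a\sum_{i=1}^T\vartheta\big(n\|y_i-\bar c_i\|^2\big)\varphi_i(x)+aC_2(\|x\|-R)_+^2.$$

**The assumptions hold.** Let $\varphi=\sum_i\varphi_i$ and $\chi(w)=\vartheta(n\|w-p\|^2)$, where $p$ is uniform. The vectors $c_{i1},\dots,c_{in}$ are orthonormal, so
$$f_w(x)=a\chi(w)\varphi(x)+aC_2(\|x\|-R)_+^2.$$
Without its radial cutoff, $\varphi$ is convex and $4$-smooth, with values $O(R^2)$ and gradients $O(R)$ on the ball of radius $4R$. Hence $\varphi$ is $C_2$-smooth for a universal $C_2$, and it is convex on the ball of radius $2R$. The function $(\|x\|-R)_+^2$ is convex and $2$-smooth, and its Hessian is at least $I$ outside that ball. So every $f_w$ is convex and $3C_2a$-smooth.

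On the support of $\chi$, the function $n\|w-p\|^2$ has $|\partial_j|\le\sqrt n$ and $|\partial_j^2|\le4n$. Thus $|\mathcal L\chi|\le Cn$. By (3.1),
$$|U_b\chi-\chi|\le\min\{1,Cn/b\}\le C(n/b)^\nu.$$
Both assumptions therefore hold when $c_0$ is small.

**What the algorithm can learn.** Suppose that $N<T\lfloor n/2\rfloor$, and fix the random seed of the algorithm. Divide the queries into stages of $\lfloor n/2\rfloor$ queries each. In stage $i$, disclose $u_1,\dots,u_{i-1}$ and the first $i-1$ keys. A query to $G_j$ also discloses $c_{ij}$.

We simulate the oracle from the disclosed data as follows. Delete the summands of $F$ with index at least $i$. Replace $s_k$ by $0$ for $k>i$, and replace $\varsigma(x_i/\eta)$ by $1$ in $s_i$.

Call a query in stage $i$ *good* if both of the following hold:

- either $\|x\|\ge8R$, or $|x_k|<\eta$ for all $k\ge i$;
- if it is a query to $F$, then $n\|y_i-\bar c_i\|^2>1/16$.

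On a good query, the simulated value and derivative equal the true ones.

Consider the simulated run. Given the past, each undisclosed $u_k$ is uniform on the unit sphere of a subspace of dimension greater than $d-T$. By Markov's inequality, the first condition fails with probability at most $64R^2T/(\eta^2(d-T))$.

Any two keys that violate the second condition for the same $y_i$ are at squared distance at most $1/(4n)$. They therefore differ in at most $n/8$ entries. If such keys exist, fix one of them. More than $n/2$ entries of the true key are undisclosed, so a violation requires one of these entries to agree with the fixed key. This has probability at most $n/Q$.

Take $d$ and $Q$ large. With probability at least $1/2$, all queries are good and the output also satisfies the first condition. The true and simulated runs then coincide, and
$$|\bar x_T|<\eta\quad\text{or}\quad\|\bar x\|\ge8R.\tag{7.1}$$

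**The gap.** For $\eta=0$, the objective on the ball of radius $R$ is $\frac a2\sum_i(x_{i-1}-x_i)^2+\frac\mu2\|x\|^2$. Its minimizer lies inside that ball and has coordinates
$$\frac{\cosh(\theta(T+\frac12-i))}{\cosh(\theta(T+\frac12))}\in[e^{-\theta i},1),$$
where $2\cosh\theta=2+\mu/a$, so that $\theta\le\sqrt{\mu/a}$.

As $\eta\to0$, the objectives converge uniformly, at a rate independent of $d$. By strong convexity, so do the minimizers. Choose $\eta$ small before choosing $d$. Then (7.1) implies $\|\bar x-x^*\|\ge\frac12e^{-\theta T}$, and the gap of $\bar x$ is at least $\frac\mu8e^{-2\theta T}$.

Since $H(0)-H(x^*)\le a/2$, the relative gap, averaged over instances and seeds, is at least
$$\frac\mu{8a}e^{-2\theta T}\ge\tfrac18\,\varepsilon^{1/2}\varepsilon^{1/4}>\varepsilon$$
when $c$ is small. This contradicts the guarantee. Hence $N\ge T\lfloor n/2\rfloor$. ∎

**Remark 7.1.** The functions $F$ and $G_j$ above have large individual smoothness constants. Theorem 7.1 is sharp for the class described by $(L,\beta,\nu)$. It does not give a sharp bound in terms of the constants $B_F,L_F,B_G,L_G$ of [17]. Nor does it show that the exponent obtained from Proposition 2.1(ii) is optimal within that smaller class when $\alpha<1$.

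## 8 Conclusions

For objectives that stay convex under reweighting of the data, we have determined the cost of mini-batch bias up to logarithmic factors. Bias of size $\beta b^{-\nu}$ adds $n\sqrt{\min\{L,\beta n^{-\nu}\}/\mu}$ queries to the Katyusha complexity, and no assumption on the decay of the variance is needed.

The logarithmic factors and constants are large, so Algorithm 1 establishes the complexity but is not proposed as a practical method. Our sufficient conditions also give no decay of the bias for outer functions that only have a Lipschitz gradient, such as the classical augmented Lagrangian for inequality constraints.

## A Proof of Proposition 2.1

(i) Fix $x,\tilde x$ and a unit vector $v$. The function $\psi(w)=\langle v,\nabla f_w(x)-\nabla f_w(\tilde x)\rangle$ is a polynomial of degree at most $q$, bounded by $L\|x-\tilde x\|$ on $\mathcal S$. A. Markov's inequality states that $\|P'\|_\infty\le2q^2\|P\|_\infty$ on $[0,1]$ for polynomials $P$ of degree at most $q$. Applying it twice on the segment from $w$ to $e_j$ gives $|\partial_j^2\psi|\le4q^4L\|x-\tilde x\|$. Now use (3.1).

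(ii) It suffices to bound the bias of the symmetric matrix $\nabla^2f_w(x)$. Fix $x$ and a unit vector $v$, and define
$$\zeta_j=\Big(\frac{G_j(x)}V,\ \frac{\nabla G_j(x)v}{B_G},\ \frac{\nabla^2G_j(x)[v,v]}{L_G}\Big),\qquad\zeta_w=\sum_jw_j\zeta_j,$$
$$\Theta_i(y,s,t)=B_G^2\nabla^2F_i(Vy)[s,s]+L_G\langle\nabla F_i(Vy),t\rangle.$$
Then $\langle v,\nabla^2f_w(x)v\rangle=\sum_iw_i\Theta_i(\zeta_w)$.

The convex hull of the $\zeta_j$ has diameter at most $3$, and $\|s\|,\|t\|\le1$ on it. There, $\nabla\Theta_i$ is bounded and $\alpha$-Hölder, both with constant $O(\beta_0)$, where $\beta_0$ is the expression in the statement. Taylor's theorem gives
$$\begin{aligned}
\sum_iW_i\Theta_i(\zeta_W)={}&\sum_iW_i\Theta_i(\zeta_w)+\Big\langle\sum_iw_i\nabla\Theta_i(\zeta_w),\zeta_W-\zeta_w\Big\rangle\\
&+\Big\langle\sum_i(W_i-w_i)\nabla\Theta_i(\zeta_w),\zeta_W-\zeta_w\Big\rangle+O\big(\beta_0\|\zeta_W-\zeta_w\|^{1+\alpha}\big).
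\end{aligned}$$
The first term is unbiased and the second has mean zero. By (1.3), the last two have means $O(\beta_0/b)$ and $O(\beta_0b^{-(1+\alpha)/2})$.

(iii) Apply (3.1) to $w\mapsto\nabla^2f_w(x)$, and integrate along the segment from $\tilde x$ to $x$. ∎
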